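\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{mathpazo}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\begin{document}

\title{Minimax sup-norm error of Bernoulli and expander designs in the regression model for sparse Sobol indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Castro and Janon estimate an $s$-sparse vector of $p$ Sobol indices through a Gaussian regression on a binary design with $n$ rows. When each column has few ones, their sup-norm bounds lose a factor $s$. We study this loss for a given design, in the worst case over the indices. For a typical Bernoulli design with $d$ ones per column on average, we prove that the loss of the best estimator is
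\[
\min_{k\geq0}\Big\{\Big(\frac pn\Big)^{k/2}\Big(1+\frac s{\sqrt n}\Big)+\frac s{d^{k+1}}\Big\}
\]
up to powers of $\log p$, whenever $s\log p\lesssim n\leq p^{1-\gamma}$ with $\gamma>0$ fixed and $\log p\lesssim d\leq n/2$. Thus the factor $s$ cannot be avoided at logarithmic degree, whereas the usual coherence bound can be improved polynomially at intermediate degrees. When $d$ is a large multiple of $\log p$ and $2sd\leq n\leq p^{1/20}$, we find the minimax error up to constants. On biregular expanders of large girth, with fixed degrees $D>d\geq20$, the minimax loss is $s^{\alpha}$ up to logarithms, for an explicit $\alpha\in(0,1)$, while the Lasso with the usual tuning loses at least $s^{(1+\alpha)/2}$.
\end{abstract}

\section{Introduction}

\subsection{Context: Sobol indices as regression coefficients}

For an additive function of $p$ independent inputs, the Sobol index of a group of inputs is the sum of their individual indices. The randomized pick-freeze method of de Castro and Janon \cite{dCJ} estimates the indices of $n$ groups and treats the results as a regression
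\begin{equation}\label{e:model}
E=\Phi S+\epsilon .
\end{equation}
The rows of $\Phi\in\{0,1\}^{n\times p}$ describe the frozen groups, the vector $S$ of indices has at most $s$ nonzero entries, and $\epsilon$ is modelled as Gaussian noise of level $\sigma$. Inputs are screened by thresholding the Lasso, so the relevant error is $\norm{\widehat S-S}_\infty$.

If an input is frozen $d$ times, an error of order $\sigma/\sqrt d$ remains even when all other indices are known. For expander graphs of left degree $d$ and fixed expansion constant, \cite[Theorem 4]{dCJ} gives an error of order $\sigma s\sqrt{\log p/d}$. For Bernoulli designs with $d\asymp\log p$, \cite[Theorem 5]{dCJ} gives $\sigma s$. In both cases the factor $s$ comes from multiplying an $\ell_1$ error by the coherence of the design. It does not decrease when rows are added, and one may suspect that it is an artefact of the proof or of the Lasso.

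We show that, for Bernoulli designs of logarithmic degree with $n\leq p^{1-\gamma}$, it is neither. Once the design is drawn, every estimator loses this factor, up to logarithms, on some vector of indices. At larger degrees the answer goes through a sequence of phases, and coherence describes only the first of them.

\subsection{Earlier work on sup-norm error}

Sup-norm bounds for the Lasso under coherence assumptions are given in \cite{Lounici}, and $\ell_1$ recovery from expanders is studied in \cite{Berinde}. Sparse matrices are known to be poor restricted isometries and to have large coherence \cite{Chandar,NN}. These facts limit particular analyses, but do not give the minimax error. Nor can a comparison of two sparse vectors prove a loss larger than $\sqrt s$ on an expander, because of inequality \eqref{e:udp} below.

The closest lower bounds that we know of concern the condition $n\gtrsim s^2$. Cai and Guo \cite{CG} obtain it, up to logarithms, for confidence intervals of parametric length, by letting the unknown covariance of a Gaussian design vary. Chen, Li, Tian and Zhu \cite{CLTZ} obtain it for sup-norm recovery when both the signal and the noise may depend on the design. Here the design is known, the noise is independent and Gaussian, and the loss on a sparse design can be of order $s$ even when $n$ is much larger than $s^2$.

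Our tools have several origins. The lower bounds use moment matching \cite{LNS,CL} to reach a modulus of continuity in the sense of \cite{Donoho}, and one of them uses soft covering \cite{Wyner}. The estimator repeats the debiasing step of \cite{ZZ,JM} on fresh rows, as in the golfing scheme of \cite{Gross}. Certificates supported on trees are familiar from linear programming decoding \cite{ADS}.

\subsection{Organization of the paper}

Section \ref{s:bern} states a lower bound valid for every design, describes the estimator, and gives the results on Bernoulli designs (Theorems \ref{t:main} and \ref{t:sharp}). Section \ref{s:tree} treats expanders of large girth and shows that the Lasso is not minimax on them (Theorem \ref{t:tree}). The remaining lower bounds are proved in Appendix \ref{a:low} and the remaining upper bounds in Appendix \ref{a:up}.

\section{The minimax error of Bernoulli designs}\label{s:bern}

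\subsection{Notation and model}

Throughout, $\epsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}_n)$ in \eqref{e:model}; this noise is allowed in all the theorems of \cite{dCJ}. Let $\mathcal S_s$ be the set of nonnegative vectors of $\R^p$ with at most $s$ nonzero entries. The \emph{minimax error} of a design is
\[
\Risk(\Phi)=\inf\Big\{t>0:\ \exists\,\widehat S,\ \forall S\in\mathcal S_s,\quad \Prob\big(\norm{\widehat S-S}_\infty\leq t\big)\geq\tfrac34\Big\},
\]
where the probability is over the noise and the estimator may use $\Phi$, $s$ and $\sigma$. Our upper bounds also hold for signed $S$.

We write $\Phi_j$ for the $j$th column, $\e_j$ for the $j$th basis vector, and $a\lesssim b$ for $a\leq Cb$, where $C$ depends only on the parameters declared fixed. The Lasso for the model $Y=XS+\xi$ minimizes $\frac12\norm{Y-XU}_2^2+\lambda\norm U_1$. A bipartite graph of left degree $d$ is a $(2s,1/10)$-expander if every set $I$ of at most $2s$ columns meets at least $0.9\,d\,|I|$ rows. We use the following known facts.

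\begin{prop}[{\cite[Lemmas 2, 3 and 4]{dCJ}}]\label{p:known}
Suppose that, for all $h\in\R^p$ and all $|T|\leq s$,
\begin{equation}\label{e:udp}
\norm{h_T}_1\leq\rho\sqrt s\,\norm{Xh}_2+\tfrac14\norm h_1 .
\end{equation}
If $S$ is $s$-sparse and $\norm{X^\top\xi}_\infty\leq\lambda/4$, the error $h=\widehat S-S$ of the Lasso satisfies
\[
\norm h_1\leq8\rho^2s\lambda,\qquad
\min_j\norm{X_j}_2^2\,\norm h_\infty\leq\tfrac54\lambda+\max_{j\neq l}|\langle X_j,X_l\rangle|\,\norm h_1 .
\]
The adjacency matrix of a $(2s,1/10)$-expander with $p>\max(d,10)$ satisfies \eqref{e:udp} with $\rho=5/(4\sqrt d)$.
\end{prop}

\subsection{A lower bound for every design}

The vector $w$ in the next statement need be neither sparse nor nonnegative. The idea is that, under Gaussian noise, a dense vector of small $\ell_1$ norm can be imitated by random sparse vectors.

\begin{prop}\label{p:low}
There is a universal $c>0$ such that, for every nonzero $\Phi\in\R^{n\times p}$, every $s\geq1$ and every nonzero $w\in\R^p$,
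\[
\Risk(\Phi)\geq c\,\sigma\norm w_\infty\min\Big\{\frac1{\norm{\Phi w}_2},\ \frac{s}{\log^2(2s)\,\max_j\norm{\Phi_j}_2\,\norm w_1}\Big\}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{a:prop}.
\end{proof}

\subsection{Iterated debiasing}

A \emph{Bernoulli design} has independent entries, equal to $1$ with probability $\mu\leq1/2$ and to $0$ otherwise. Put $d=\mu n$ and $q=2\mu(1-\mu)\in[\mu,2\mu]$. The difference of two entries takes each of the values $\pm1$ with probability $q/2$.

\bigskip\hrule
\subsubsection*{Summary of the estimator of order $k$}
\begin{enumerate}
\item Set $m=\lfloor n/(2k+2)\rfloor$, $\bar d=mq$ and $\tau=\sigma\sqrt{2/\bar d}$.
\item Form $k+1$ disjoint blocks of $m$ pairs of rows. Subtract the two equations of each pair and divide by $\sqrt{\bar d}$. This gives $Y_\ell=X^{(\ell)}S+\xi_\ell$, with $\xi_\ell\sim\mathcal N(0,\tau^2\mathrm{Id}_m)$, for $\ell=0,\ldots,k$.
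\item Let $\widehat S^{0}$ be the Lasso on block $0$, with $\lambda=12\tau\sqrt{\log p}$.
\item Let $\Lambda_\ell$ be the diagonal part of $X^{(\ell)\top}X^{(\ell)}$. For $\ell=0,\ldots,k$, set
\[
\widehat S^{\ell+1}=\widehat S^{\ell}+\Lambda_\ell^{-1}X^{(\ell)\top}\big(Y_\ell-X^{(\ell)}\widehat S^{\ell}\big).
\]
\item Return $\widehat S^{k+1}$ (or $0$ if some $\Lambda_\ell$ is singular).
\end{enumerate}
\hrule\bigskip

Each additional block multiplies the noise by about $\sqrt{p/n}$. It also divides the worst-case bias by about $d$, until a floor is reached. The main theorem says that no estimator does better than the best balance of these two effects.

\begin{thm}[Minimax error up to logarithms]\label{t:main}
Fix $\gamma\in(0,1)$. There is $C=C(\gamma)$ with the following property. Suppose that $p\geq C$, $s\geq1$ and:
\begin{enumerate}
\item $Cs\log p\leq n\leq p/\log^2p$;
\item $C\log p\leq d\leq n/2$;
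\item $\mu p\geq p^\gamma$, which is automatic if $n\leq p^{1-\gamma}$.
\end{enumerate}
Let:
\begin{equation}\label{e:omega}
\omega=\min_{k=0,1,2,\ldots}\Big\{\Big(\frac pn\Big)^{k/2}\Big(1+\frac s{\sqrt n}\Big)+\frac s{d^{k+1}}\Big\}.
\end{equation}
Then a Bernoulli design satisfies, with probability at least $1-C/\log p$,
\[
\frac1{C\log^3p}\,\frac{\sigma\omega}{\sqrt d}\ \leq\ \Risk(\Phi)\ \leq\ (\log p)^C\,\frac{\sigma\omega}{\sqrt d}.
\]
The upper bound is attained by the estimator of some order $k\leq\lceil2/\gamma\rceil$.
\end{thm}
\begin{proof}
See Appendices \ref{a:mainlow} and \ref{a:mainup}.
\end{proof}

\noindent\textbf{Remark 1: } Let $n\leq p^{1-\gamma}$. Then $\omega\geq s/d^{\lceil2/\gamma\rceil}$, so at polylogarithmic degree the loss is $s$ up to logarithms, however many rows are used in this range. Moreover, $\omega$ is polylogarithmic if and only if both $s/\sqrt n$ and $s/d$ are. Besides the square-root bottleneck there is thus a second one: each input must be frozen about $s$ times.

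\medskip
\noindent\textbf{Remark 2: } After centering, the coherence is $1/d+1/\sqrt n$ up to logarithms, so the argument of \cite{dCJ} gives the term $k=0$. If $n=s^2$, $p=s^{2+\beta}$ and $d=s^\delta$, the exponent of $s$ in $\omega$ is
\[
\min_k\max\{k\beta/2,\ 1-(k+1)\delta\},
\]
and every $k$ is the unique minimizer for some $\beta,\delta>0$. For $\beta=\delta=1/4$, coherence gives $s^{3/4}$, while the true loss is $s^{1/4}$, reached at $k=2$.

\subsection{Logarithmic degree}

At the degree considered in \cite[Theorem 5]{dCJ}, and for $p$ large compared with $n$, the logarithms can be determined too.

\begin{thm}[Minimax error up to constants]\label{t:sharp}
Fix $A\geq1$. Suppose that $d=A\log p$ and $2sd\leq n\leq p^{1/20}$. Then a Bernoulli design satisfies, with probability tending to one as $p\to\infty$,
\[
\Risk(\Phi)\gtrsim\sigma\Big(1+\frac s{\log(n/d)}\Big).
\]
If $A$ exceeds a universal constant, the reverse inequality holds as well, and it is attained by the Lasso $\widehat S^0$ computed with $k=0$.
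\end{thm}
\begin{proof}
See Appendices \ref{a:sharplow} and \ref{a:sharpup}.
\end{proof}

\noindent\textbf{Remark 3: } Under these assumptions, with $A$ large and $n\asymp s\log p$, the minimax error is of order $\sigma s/\log(2s)$. As a uniform guarantee, the bound $\sigma s$ of \cite{dCJ} can therefore be improved by a factor $\log(2s)$ and by no more.

\medskip
\noindent\textbf{Remark 4 (scope): } In $\Risk(\Phi)$ the design is given and must serve every $S$. This is the setting of \cite[Theorem 4]{dCJ}. It is also what the proof of \cite[Theorem 5]{dCJ} provides, since its conditions on $\Phi$ do not involve $S$. If $S$ is fixed before $\Phi$ is drawn, the loss disappears. Indeed, let $n\geq16sd$ and let $d$ be a large multiple of $\log p$. Each row $r$ containing $i$ independently satisfies $|E_r-S_i|\leq2\sigma$ with probability at least $0.88$, so the medians over these rows have sup-norm error at most $2\sigma$ with high probability, as in \cite{CCF}.

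\section{Expanders of large girth}\label{s:tree}

Here the design is deterministic, and the minimax error can be compared with that of the Lasso.

\begin{thm}[Two different exponents]\label{t:tree}
Fix integers $D>d\geq20$, and let:
\[
\alpha=\frac{\log(D-1)-\log(d-1)}{\log(D-1)+\log(d-1)}\in(0,1).
\]
There is $C=C(d,D)$ with the following property. Let $s\geq2$. Suppose that $\Phi\in\{0,1\}^{n\times p}$ has $d$ ones per column and $D$ ones per row, and that its bipartite graph has girth at least $C\log s$. Then:
\begin{enumerate}
\item the graph is a $(2s,1/10)$-expander;
\item $\sigma s^\alpha/\log^2(2s)\lesssim\Risk(\Phi)\lesssim\sigma s^\alpha\sqrt{\log p}$;
\item for every $\lambda\geq2\sigma\sqrt{d\log p}$ there is $S\in\mathcal S_s$ such that, with probability at least $1/3$, the Lasso for \eqref{e:model} satisfies $\norm{\widehat S-S}_\infty\gtrsim\lambda\,s^{(1+\alpha)/2}$.
\end{enumerate}
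\end{thm}

\begin{proof}
$\bullet$ \emph{Expansion.} A graph of girth $g$ and average degree at least $2.1$ has at least $1.1^{g/2-1}$ vertices \cite{AHL}. A set $I$ of at most $2s$ columns and its set $N(I)$ of neighbours have at most $2s(d+1)$ vertices in all. For $C$ large, it follows that $d|I|\leq1.05(|I|+|N(I)|)$. As $d\geq20$, this gives $|N(I)|\geq0.9\,d|I|$.

\smallskip
$\bullet$ \emph{Lower bound.} Put $\Delta=(D-1)(d-1)$, $b=(D-1)/(d-1)$ and $t=\lfloor2\log s/\log\Delta\rfloor$, so that
\[
b^{t/2}\asymp s(d-1)^{-t}\asymp s^\alpha .
\]
Fix a column $i$. The ball of radius $2t+2$ around $i$ is a tree, with $d\Delta^k$ rows at distance $2k+1$ for $k\leq t$. Let $w$ equal $(1-D)^{-k}$ on the columns at distance $2k$, for $0\leq k\leq t$, and $0$ elsewhere. Then $\Phi w$ vanishes except at distance $2t+1$, and
\[
\norm w_\infty=1,\qquad\norm w_1\leq3(d-1)^t,\qquad\norm{\Phi w}_2^2=d\,b^{-t}.
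\]
Proposition \ref{p:low} gives the lower bound.

\smallskip
$\bullet$ \emph{Upper bound.} Let $v^i\in\R^n$ equal $d^{-1}(1-d)^{-k}$ on the rows at distance $2k+1$ from $i$, for $0\leq k\leq t$, and $0$ elsewhere. Then $\Phi^\top v^i-\e_i$ vanishes except at distance $2t+2$, and
\[
\norm{\Phi^\top v^i-\e_i}_\infty\leq(d-1)^{-t},\qquad\norm{v^i}_2^2=\frac1d\sum_{k\leq t}b^k\lesssim b^t .
\]
Let $\widehat S$ be the Lasso with $\lambda=12\sigma\sqrt{d\log p}$, and set $\widetilde S_i=\widehat S_i+\langle v^i,E-\Phi\widehat S\rangle$. We have
\[
\widetilde S_i-S_i=\langle\e_i-\Phi^\top v^i,\widehat S-S\rangle+\langle v^i,\epsilon\rangle .
\]
With probability at least $3/4$, Proposition \ref{p:known} gives $\norm{\widehat S-S}_1\lesssim\sigma s\sqrt{\log p}$, and all the last terms are $\lesssim\sigma b^{t/2}\sqrt{\log p}$ in absolute value. This proves the upper bound.

\smallskip
$\bullet$ \emph{The Lasso.} Let $T$ be the set of columns within distance $2u$ of $i$, where $u$ is the largest integer for which $|T|\leq s$. Then $u\leq t$ and $\Delta^u\asymp s$. Let $y$ be supported on $T$, with value $y_{(k)}$ at distance $2k$, where
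\[
y_{(u)}=1,\qquad y_{(k)}=1-(D-1)y_{(k+1)}.
\]
Then $\Phi y=\mathbf 1_{N(T)}$ and
\[
|y_i|=\Big|\sum_{k=0}^u(1-D)^k\Big|\geq\tfrac12(D-1)^u\asymp s^{(1+\alpha)/2}.
\]
The submatrix $\Phi_T$ is injective: a deepest column in the support of a vector has a row that meets no other column of that support. Let $P$ be the orthogonal projection onto its range, and let $\zeta$ be the vector supported on $T$ with $\Phi\zeta=P\epsilon$. Take $S=M\mathbf 1_T$, with $M$ so large that $U=S-(\lambda/d)y+\zeta$ is positive on $T$ with probability at least $0.99$. The residual of $U$ is
\[
E-\Phi U=\frac\lambda d\mathbf 1_{N(T)}+(\mathrm{Id}-P)\epsilon .
\]
Its inner product with $\Phi_j$ equals $\lambda$ for $j\in T$. A column outside $T$ has at most one row in $N(T)$. Since $p>400$, all the other inner products are less than $\lambda$ in absolute value with probability at least $1-2p^{1-2(0.95)^2}\geq0.98$. On these two events, the optimality conditions and the injectivity of $\Phi_T$ show that $U$ is the unique Lasso solution. Finally $\zeta_i$ is a centered Gaussian variable, so $|U_i-S_i|\geq\lambda|y_i|/d$ with probability at least $1/2$.
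\end{proof}

\noindent\textbf{Remark 5: } Such graphs exist with $p$ polynomial in $s$. Take a $dD$-regular graph of girth at least $g$ on $\exp(O(g))$ vertices \cite{ES}, pass to its bipartite double cover, and split the left and right vertices into vertices of degrees $d$ and $D$. These operations do not decrease the girth. Since $\alpha\to1$ as $D\to\infty$, the factor $s$ in \cite[Theorem 4]{dCJ} cannot be replaced by any smaller power of $s$, whatever the estimator.

\section{Conclusions}

The factor $s$ in the sparse-design bounds of \cite{dCJ} is necessary, up to logarithms, for Bernoulli designs of logarithmic degree with $n\leq p^{1-\gamma}$, and its exponent is optimal over the class of expanders. Formula \eqref{e:omega} describes how the loss decreases as the design becomes denser. On the graphs of Theorem \ref{t:tree}, a linear correction improves the Lasso by a power of $s$, up to logarithms.

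We have not determined the powers of $\log p$ in Theorem \ref{t:main}, nor the best design of a given degree. Our lower bounds concern the regression \eqref{e:model}, and do not apply to methods that use the evaluations of the function in another way.

\appendix

\section{Proofs of the lower bounds}\label{a:low}

We write $\varphi$ for the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. We use repeatedly that adding an independent random vector does not increase a total variation distance.

\subsection{Proof of Proposition \ref{p:low}}\label{a:prop}

\subsubsection*{Step 1: Two laws that differ in the first moment}
Let $K=\lceil2\log_2(2s)\rceil$ and $\delta=K^{-2}$, so that $(K+1)!\geq4s^2$. Markov's inequality for polynomials gives $|Q'(0)|\leq2K^2\max_{[0,1]}|Q|$ when $\deg Q\leq K$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $[0,1]$, of total variation at most $2K^2$, with $\int Q\,d\nu=Q'(0)$ for these polynomials. Its positive and negative parts have the same mass, at most $K^2$. Multiplying them by $\delta$ and adding the same atom at $0$, we obtain probability measures $\pi_+,\pi_-$ on $[0,1]$ with
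\begin{equation}\label{e:mom}
\int Q\,d(\pi_+-\pi_-)=\delta\,Q'(0)\qquad(\deg Q\leq K).
\end{equation}

\subsubsection*{Step 2: Jumps imitate a translation}
For $\theta\geq0$, let $Z_\pm(\theta)$ be the sum of a Poisson$(\theta)$ number of independent variables of law $\pi_\pm$. We claim that, if $\norm v_2\leq\sigma$,
\begin{equation}\label{e:jump}
d_{\mathrm{TV}}\big(Z_+(\theta)v+\epsilon,\ (Z_-(\theta)+\theta\delta)v+\epsilon\big)\leq\frac\theta{2s}.
\end{equation}
For $0\leq t\leq1$, define $Z_t$ in the same way with jump law $t\pi_++(1-t)\pi_-$. Let $P_t$ be the law of $(Z_t+(1-t)\theta\delta)v$. Differentiating the Poisson series in $L^1$ gives
\[
\frac{d}{dt}(P_t*\varphi)=\theta\,P_t*F,\qquad
F=\int\varphi(\cdot-xv)\,d(\pi_+-\pi_-)(x)+\delta\,\partial_v\varphi .
\]
Expand $\varphi(\cdot-xv)$ to order $K$ in $x$. By \eqref{e:mom}, the polynomial part integrates to $-\delta\,\partial_v\varphi$ and cancels the last term. The $L^2$ norm of the Hermite polynomial gives $\norm{\partial_v^{K+1}\varphi}_1\leq\sqrt{(K+1)!}$. Hence $\norm F_1\leq2/\sqrt{(K+1)!}\leq1/s$, and integration over $t$ proves \eqref{e:jump}.

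\subsubsection*{Step 3: The two priors}
Let $a=\sigma/\max_j\norm{\Phi_j}_2$. We may assume $w_1=\norm w_\infty$. Multiply $w$ by the largest positive number for which
\[
\norm{\Phi w}_2\leq\sigma/2\qquad\text{and}\qquad\norm w_1\leq a\delta s/20 .
\]
It is enough to prove that $\Risk(\Phi)\geq w_1/2$.

Put $\theta_j=|w_j|/(a\delta)$. We define two priors with independent nonnegative coordinates. Under the first, $S_1=w_1$, and for $j\geq2$, $S_j=aZ_+(\theta_j)$ if $w_j\geq0$ and $S_j=aZ_-(\theta_j)$ otherwise. Under the second, $S_1=0$, and the roles of $Z_+$ and $Z_-$ are exchanged. The expected number of jumps is at most $s/20$, so both priors give mass at least $19/20$ to $\mathcal S_s$.

Apply \eqref{e:jump} with $v=a\Phi_j$ to the coordinates $j\geq2$, one at a time. The law of $E$ under the first prior is then within $1/40$ of the law of $E+\Phi w$ under the second. Removing the translation $\Phi w$ costs at most $1/5$ in total variation.

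Suppose that an estimator had error less than $w_1/2$ with probability at least $3/4$ on $\mathcal S_s$. The event $\{\widehat S_1>w_1/2\}$ would have probability at least $0.7$ under the first prior and at most $0.3$ under the second. This is impossible, since $1/40+1/5<0.4$. \hfill$\square$

\subsection{The lower bound in Theorem \ref{t:main}}\label{a:mainlow}

Put $B=p/n$, $k_0=\lceil2/\gamma\rceil$ and $M_k=\min\{d^{k+1},\sqrt n\,B^{-k/2}\}$. Since $dB=\mu p\geq p^\gamma$,
\begin{equation}\label{e:k0}
d^{k_0}B^{k_0/2}\geq p .
\end{equation}
In particular $M_{k_0}=\sqrt n\,B^{-k_0/2}$.

\subsubsection*{Step 1: Cancelling a vector with fresh columns}
Fix $z\in\R^n$. Let $Z$ be an $n\times N$ matrix whose columns are differences of $N$ disjoint pairs of columns of $\Phi$. Set $u=Z^\top z/(Nq)$ and $z'=z-Zu$. If $\zeta$ denotes one column of $Z$, then $Zu$ is an average of $N$ independent copies of $\zeta\langle\zeta,z\rangle/q$, whose mean is $z$. Since $1\leq d\leq nq\leq2d$,
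\begin{align*}
\E\norm{z'}_2^2&\leq\frac{\E\big[\norm\zeta_2^2\langle\zeta,z\rangle^2\big]}{Nq^2}=\frac{q+(n-1)q^2}{Nq^2}\norm z_2^2\leq\frac{2n}N\norm z_2^2,\\
\E\norm{z'}_1&\leq\norm z_1+q^{-1}\E\big[\norm\zeta_1|\langle\zeta,z\rangle|\big]\leq(2+nq)\norm z_1\leq4d\norm z_1,\\
\E\norm u_1&=q^{-1}\E|\langle\zeta,z\rangle|\leq\min\{\norm z_1,\ q^{-1/2}\norm z_2\}.
\end{align*}

\subsubsection*{Step 2: Iteration}
Start from $w^0=\e_1$ and $z=\Phi_1$, for which $\E\norm z_1=\E\norm z_2^2=d$. Perform Step 1 first $k_0$ times with $N=\lfloor p/(4k_0)\rfloor$, and then $\lceil\log_2p\rceil$ times with $N=8n$. Each time, use new columns and replace $z$ by $z'$. There are enough columns because $n\leq p/\log^2p$.

After $t$ rounds, $z=\Phi w^t$ for a vector $w^t$ with first coordinate $1$, and each round adds $2\norm u_1$ to its $\ell_1$ norm. By independence, for $0\leq t\leq k_0$,
\[
\E\norm{\Phi w^t}_2\lesssim\sqrt d\,B^{-t/2},\qquad\E\norm{w^t}_1\lesssim1+\sum_{k<t}M_k .
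\]
Each later round divides $\E\norm z_2^2$ by at least $4$, so the $\ell_1$ costs of these rounds are bounded by a geometric series. The final vector $w^*$ satisfies
\[
\E\norm{\Phi w^*}_2\lesssim\sqrt d/p,\qquad\E\norm{w^*}_1\lesssim1+\sum_{k\leq k_0}M_k .
\]
With probability at least $1-C/\log p$, none of these $2k_0+4$ norms exceeds $\log p$ times its expectation, and by Chernoff's bound $\max_j\norm{\Phi_j}_2^2\leq2d$.

\subsubsection*{Step 3: Choice of the number of rounds}
We have $\omega\leq3s$, and $\omega\leq B^{k/2}+2s/M_k$ for every $k$. Thus $B^{k/2}<\omega/3$ implies $s/M_k\geq\omega/3$. If some $t\leq k_0$ satisfies $B^{t/2}\geq\omega/3$, let $w=w^t$ for the least such $t$. Otherwise let $w=w^*$. In both cases,
\[
\norm w_\infty\geq1,\qquad\norm{\Phi w}_2\lesssim\frac{\sqrt d\,\log p}\omega,\qquad\norm w_1\lesssim\frac{s\log p}\omega .
\]
Proposition \ref{p:low} gives $\Risk(\Phi)\gtrsim\sigma\omega/(\sqrt d\log^3p)$. \hfill$\square$

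\subsection{The lower bound in Theorem \ref{t:sharp}}\label{a:sharplow}

Write $L=\log p$. Choose $A'\geq A$, depending only on $A$, such that all columns have at most $A'L$ ones with probability at least $1-1/p$. Put $a=\sigma/\sqrt{10A'}$.

\subsubsection*{Step 1: One active input}
On this event, the pairwise Kullback divergences between the laws of $E$ for $S=a\e_1,\ldots,a\e_p$ are at most $L/10$. Fano's inequality gives $\Risk(\Phi)\geq a/2$ for large $p$. If $\mu>1/(40A')$, then $s\leq1/(2\mu)$ is bounded and we are done. Assume from now on that $\mu\leq1/(40A')$.

\subsubsection*{Step 2: Columns with a prescribed trace}
Condition on the supports $N_1,N_2$ of the first two columns, each of size at most $A'L$, and let $U=N_1\cup N_2$. Set
\[
h=\Big\lfloor\frac L{10\log(1/\mu)}\Big\rfloor\geq2,\qquad g=\Big\lceil\frac{A'L}h\Big\rceil\lesssim\log(1/\mu);
\]
the inequality $h\geq2$ uses $n\leq p^{1/20}$. Partition each of $N_1,N_2$ into $g$ parts of size at most $h$, allowing empty parts. For a part $P$, let $J_P$ be the set of columns $j\geq3$ whose support meets $U$ exactly in $P$. A column belongs to $J_P$ with probability at least $\mu^h(1-\mu)^{|U|}\geq p^{-1/5}$. Hence, with probability tending to one, $|J_P|\geq p^{3/4}$ for all $2g$ parts.

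\subsubsection*{Step 3: Soft covering}
Condition also on the rows in $U$. The restrictions $x_j$ of the columns $j\geq3$ to $U^c$ remain independent copies of a Bernoulli vector $x$. On $\R^{U^c}$, put
\[
f_P=\frac1{|J_P|}\sum_{j\in J_P}\varphi(\cdot-ax_j),\qquad f=\E\,\varphi(\cdot-ax).
\]
By the Cauchy--Schwarz inequality and independence,
\[
\big(\E\norm{f_P-f}_1\big)^2\leq\E\int\frac{(f_P-f)^2}\varphi\leq\frac{\E\exp(a^2\norm x_2^2/\sigma^2)}{|J_P|}\leq\frac{\exp(2da^2/\sigma^2)}{p^{3/4}}\leq p^{-1/2}.
\]
As $g\lesssim L$, with probability tending to one we have $\norm{f_P-f}_1\leq p^{-1/5}$ for all parts. Fix such a design.

\subsubsection*{Step 4: The two priors}
Let $b=\lfloor(s-1)/g\rfloor$. Under the first prior, put mass $ab$ on coordinate $1$. Then, for each part $P$ of $N_2$, draw $b$ independent uniform elements of $J_P$ and add mass $a$ to each. Define the second prior by exchanging the indices $1$ and $2$. Both priors are supported on $\mathcal S_s$, and $S_1$ equals $ab$ under the first and $0$ under the second.

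On $U$, both give $\Phi S=ab(\mathbf 1_{N_1}+\mathbf 1_{N_2})$. On $U^c$, replace the $gb$ drawn columns, one at a time, by independent copies of $x$. By Step 3, each replacement changes the law of $E$ by at most $p^{-1/5}/2$, and the final law is the same for both priors. The two laws of $E$ are therefore within $sp^{-1/5}\leq p^{-3/20}$ of each other, so $\Risk(\Phi)\geq ab/2$. Together with Step 1, this gives
\[
\Risk(\Phi)\geq\tfrac a2\max(1,b)\gtrsim\sigma\big(1+s/\log(1/\mu)\big).\eqno\square
\]

\section{Proofs of the upper bounds}\label{a:up}

\subsection{Two lemmas on one block}

Write $L=\log p$. Let $X=Z/\sqrt{\bar d}$, where $\bar d=mq$ and $Z$ is an $m\times p$ matrix, $m\leq p$, with independent entries equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. In this subsection we assume
\begin{equation}\label{e:block}
m\geq C_0sL,\qquad\bar d\geq C_0L,
\end{equation}
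for a large universal $C_0$. By Chernoff's bound, with probability at least $1-p^{-3}$,
\begin{equation}\label{e:degrees}
\tfrac12\leq\norm{X_j}_2^2\leq2\ \text{ for all }j,\qquad\sum_jX_{rj}^2\leq\frac{2p}m\ \text{ for all }r .
\end{equation}

\begin{lem}\label{l:udp}
With probability at least $1-1/p$, $X$ satisfies \eqref{e:udp} with a universal $\rho$.
\end{lem}
\begin{proof}
It is enough to show that $\norm{Zh}_2^2\gtrsim\bar d/s$ whenever $\norm h_1=1$ and $\norm{h_T}_1\geq1/4$ for some $T$ of size $s$. Let
\[
b=\frac{\max(1,\sqrt{sq})}{8s},\qquad\psi(x)=(|x|-b)_+,\qquad G(h)=\E\,\psi((Zh)_1).
\]
The function $G$ is convex and invariant under permutations and sign changes of the coordinates. Hence $G(h)\geq G(\mathbf 1_T/(4s))$.

Let $W=\sum_{j\in T}Z_{1j}$, so that $\E W^2=sq$ and $\E W^4\leq sq+3(sq)^2$. The Paley--Zygmund inequality gives $\Prob(|W|\geq1)\geq sq/4$ if $sq\leq1$, and $\Prob(|W|\geq\frac34\sqrt{sq})\gtrsim1$ if $sq\geq1$. Therefore
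\begin{equation}\label{e:mean}
mG(h)\gtrsim\frac ms\min(sq,\sqrt{sq})=\min\Big(\bar d,\sqrt{m\bar d/s}\Big).
\end{equation}

The function $\psi$ is $1$-Lipschitz and vanishes at $0$. By symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}, the moment of order $L$ of
\[
\sup_{\norm h_1\leq1}\Big|\sum_r\psi((Zh)_r)-mG(h)\Big|
\]
is at most that of $4\norm{Z^\top\eta}_\infty$, where $\eta$ is a vector of independent signs. By Bernstein's inequality, the $L$th root of the latter moment is $\lesssim\sqrt{\bar dL}$. So the supremum is $\lesssim\sqrt{\bar dL}$ with probability at least $1-1/p$. By \eqref{e:block}, this is at most half of the lower bound in \eqref{e:mean}. Since $x^2\geq4b\psi(x)$, we conclude that
\[
\norm{Zh}_2^2\gtrsim b\,\frac ms\min(sq,\sqrt{sq})=\frac{\bar d}{8s}.\qedhere
\]
\end{proof}

\begin{lem}\label{l:step}
Let $\Lambda$ be the diagonal part of $X^\top X$ and $H=\mathrm{Id}-\Lambda^{-1}X^\top X$. For each fixed $u\in\R^p$, with probability at least $1-p^{-2}$, \eqref{e:degrees} holds and
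\begin{gather*}
\norm{X\Lambda^{-1}u}_2\lesssim\sqrt L\,\norm u_2,\qquad
\norm{H^\top u}_2\lesssim L\sqrt{p/m}\,\norm u_2,\\
\norm{H^\top u}_\infty\lesssim L^2\Big(\frac{\norm u_2}{\sqrt m}+\frac{\norm u_\infty}{\bar d}\Big).
\end{gather*}
\end{lem}
\begin{proof}
Put $V_r=\sum_lX_{rl}^2u_l^2$, $V_{rj}=\sum_{l\neq j}X_{rl}^2u_l^2$ and $W_j=\sum_rX_{rj}^2V_{rj}$. Under \eqref{e:degrees},
\begin{equation}\label{e:sums}
\sum_rV_r\leq2\norm u_2^2,\qquad\sum_jW_j\leq\frac{4p}m\norm u_2^2 .
\end{equation}
By Bernstein's inequality, a sum of independent variables with values in $[0,\beta]$ is at most twice its mean plus $O(\beta L)$, except with probability $p^{-5}$. Apply this to $V_r$, and then to $W_j$ conditionally on the columns other than $j$. Using \eqref{e:sums} and $L\leq\bar d$, we get, for all $r$ and $j$,
\begin{equation}\label{e:max}
V_r\lesssim\frac{\norm u_2^2}m+\frac{L\norm u_\infty^2}{\bar d},\qquad
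W_j\lesssim\frac{\norm u_2^2}m+\frac{L^2\norm u_\infty^2}{\bar d^2}.
\end{equation}

Now condition on the positions of the nonzero entries of $X$. This fixes $\Lambda$ and leaves the signs independent. Let $z_{rj}=\sum_{l\neq j}X_{rl}u_l/\Lambda_{ll}$. Hoeffding's inequality gives $z_{rj}^2\lesssim LV_{rj}$ and $(X\Lambda^{-1}u)_r^2\lesssim LV_r$. Moreover $(H^\top u)_j=-\sum_rX_{rj}z_{rj}$, and the $z_{rj}$ do not involve the signs in column $j$. A second use of Hoeffding's inequality gives $(H^\top u)_j^2\lesssim L^2W_j$. The constants can be chosen so that each of these $O(p^2)$ bounds fails with probability at most $p^{-5}$. The lemma follows from \eqref{e:sums} and \eqref{e:max}.
\end{proof}

\subsection{The upper bound in Theorem \ref{t:main}}\label{a:mainup}

By \eqref{e:k0}, $s/d^{k_0+1}\leq B^{k_0/2}$. So the term of index $k_0$ in \eqref{e:omega} is at most twice any later term, and we can choose $k\leq k_0$ whose term is at most $2\omega$. For the estimator of order $k$ we have $m\asymp n$, $\bar d\asymp d$ and $\tau\asymp\sigma/\sqrt d$, and \eqref{e:block} holds if $C$ is large.

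Let $H_\ell$ be the matrix of Lemma \ref{l:step} for block $\ell$. The errors $h^\ell=\widehat S^\ell-S$ satisfy $h^{\ell+1}=H_\ell h^\ell+\Lambda_\ell^{-1}X^{(\ell)\top}\xi_\ell$. Fix $i$, and define $u^{k+1}=\e_i$ and $u^\ell=H_\ell^\top u^{\ell+1}$. Then
\begin{equation}\label{e:decomp}
h^{k+1}_i=\langle u^0,h^0\rangle+\sum_{\ell=0}^k\big\langle X^{(\ell)}\Lambda_\ell^{-1}u^{\ell+1},\xi_\ell\big\rangle .
\end{equation}
The vector $u^{\ell+1}$ is independent of $X^{(\ell)}$, so Lemma \ref{l:step} applies at each step. With probability at least $1-(k+1)/p$, for all $i$ and all $1\leq j\leq k+1$, induction on $j$ gives
\[
\norm{u^{k+1-j}}_2\lesssim L^jB^{j/2},\qquad
\norm{u^{k+1-j}}_\infty\lesssim L^{2j}\Big(\frac1{d^j}+\frac{B^{(j-1)/2}}{\sqrt n}\Big).
\]
Fix a design for which these applications of Lemma \ref{l:step} succeed and Lemma \ref{l:udp} holds for block $0$. None of these events involves $S$.

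Let $S$ be any $s$-sparse vector. By \eqref{e:degrees}, $\norm{X^{(0)\top}\xi_0}_\infty\leq\lambda/4$ except with probability $2/p$. Proposition \ref{p:known} then gives $\norm{h^0}_1\lesssim s\tau\sqrt L$. The sum in \eqref{e:decomp} is a centered Gaussian variable with standard deviation $\lesssim\tau L^{k+1/2}B^{k/2}$. A union bound over $i$ shows that, with probability at least $3/4$,
\[
\norm{h^{k+1}}_\infty\lesssim L^{2k+3}\,\tau\Big(\frac s{d^{k+1}}+\frac{sB^{k/2}}{\sqrt n}+B^{k/2}\Big)\lesssim L^{2k+3}\,\frac{\sigma\omega}{\sqrt d}.\eqno\square
\]

\subsection{The upper bound in Theorem \ref{t:sharp}}\label{a:sharpup}

Here $m=\lfloor n/2\rfloor$ and $d/3\leq\bar d\leq d$, so \eqref{e:block} holds when $A$ is large. The number of rows in which two given columns of $X$ are both nonzero is binomial, with mean at most $2d\mu$. By Chernoff's bound, it exceeds $x=6d/\log(1/\mu)$ with probability at most
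\[
(2ed\mu/x)^x\leq\mu^{x/2}=e^{-3d}\leq p^{-3}.
\]
Hence $\max_{j\neq l}|\langle X_j,X_l\rangle|\leq18/\log(1/\mu)$ with probability at least $1-1/p$. We also have $\lambda\lesssim\sigma$, and under \eqref{e:degrees}, $\norm{X^\top\xi_0}_\infty\leq\lambda/4$ except with probability $2/p$. Lemma \ref{l:udp} and Proposition \ref{p:known} now give $\norm{\widehat S^0-S}_\infty\lesssim\sigma(1+s/\log(n/d))$. \hfill$\square$

\end{document}
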